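# Hiding the Winner: Regret per Flip in Dueling Bandits with I.I.D. Utilities When the Attacker Must Learn the Arms

Claude

*Autonomous unpublished manuscript*

***Abstract*—A post-action attacker sees each duel and its true outcome, and may flip at most $A$ outcomes. With $K$ arms, existing defenses pay regret of order at least $K$ per flip, and existing lower bounds let the attacker know the instance. We study an attacker that has to learn it. The utilities are i.i.d. with a bounded density that stays positive up to a finite upper endpoint, and the attacker starts with Gaussian estimates of them at noise level $\sigma$. Under a tail condition, satisfied by the Bradley–Terry model with uniform weights, we prove that the optimal regret per flip is $\Theta(\min\{K,\ln K+1/\sigma\})$ at any fixed confidence level and for large $K$. The defense knows $A$ and $\sigma$, works for every budget, and has a horizon-free additive term $\mathcal O(K\ln^2K)$. The matching attack works against every learner once the budget and horizon exceed explicit thresholds; the budget threshold is polynomial in $K$ for Bradley–Terry. An attacker without side information therefore gains only $\Theta(\ln K)$ per flip. If the same arms return rewards instead of comparisons, it gains $\Omega(K)$.**

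***Index Terms*—dueling bandit, post-action attack, side information, defense.**

## I. Introduction

In the dueling bandit problem [1], [2], a learner searches for the best of $K$ arms through noisy pairwise comparisons. Comparisons are usually preferred to numerical rewards because they are easier to elicit. This paper identifies a second advantage: they can be much harder to poison.

The effect of corrupted comparisons depends on when the attacker acts. Against a pre-action attacker, which commits before the pair is chosen, the regret grows by a constant per corruption [3], improving on [4]. Lyu, Yang, Liu and Lai [5] study the post-action attacker, which sees the chosen pair and its true outcome and then decides whether to flip it. They hijack RUCB [2] with $\mathcal O(K\ln T)$ flips. For a known budget $A$, they give a defense with regret $\mathcal O(K^2\ln T+A\sqrt{\ln T})$ after an initial period exponential in $K^4$.

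In related models the cost of a post-action attack is regarded as settled. It is $\Theta(KA)$ for multi-armed bandits [6], [7]. In dimension $d$ it is of order $dA$, up to logarithms and link constants, for linear dueling bandits [8] and adversarial linear bandits [9]. Unstructured arms correspond to $d=K$. The factor $K$ arises because the attacker disguises one arm while the learner must check all of them.

These lower bounds choose the attack together with the instance, so the attacker may know which arm to disguise. The attack in [5] makes no use of the preference matrix, and its attacker sees only the duels that the learner requests. This raises a question: **can the learner find the best arm without showing the attacker which arm it is until too late?** With rewards there is little hope, because every pull tells the attacker how good the arm is, and effective attacks need no prior knowledge of the means [10], [11]. A comparison, however, reveals only a difference. While two groups of arms have not met, even exact knowledge of all differences within each group can leave open which group holds the winner.

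We answer the question for i.i.d. utilities whose density is bounded and stays positive up to a finite upper endpoint. The attacker starts with an estimate of each utility, with Gaussian noise of standard deviation $\sigma\in(0,\infty]$. Define

$$\Lambda(K,\sigma)=\min\{K,\ \ln K+1/\sigma\}.$$

For large $K$ and any fixed confidence level, we prove the following.

- **Attack.** For large enough budgets and horizons, there is an attack that forces regret $\Omega(A\Lambda)$ on every learner (Theorem III.2). If the arms return Bernoulli rewards, the same construction forces $\Omega(AK)$ without side information (Corollary III.3).
- **Defense.** Under a tail condition on the density, a learner that knows $A$ and $\sigma$ has total regret $\mathcal O(K\ln^2K+A\Lambda)$ over an infinite horizon. If the density only has bounded variation, the same holds with $\ln^2K$ in place of $\ln K$ in $\Lambda$ (Theorem IV.4).

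Under the tail condition, the optimal regret per flip is thus $\Theta(\Lambda)$. Comparisons reduce it from linear to logarithmic in $K$, and the reduction persists when the attacker knows every utility to constant precision. The probabilities include the draw of the utilities, so there is no conflict with the worst-case bounds above.

Several ingredients have precedents. Knockout tournaments with longer matches in later stages appear in [12], [13]. Merging small groups of arms is used by MergeRUCB [14], and padding a test by the budget is used in [5], [7]. Choosing queries to keep an observer uncertain is the subject of private sequential learning [15], and jammers with a noisy view are studied in coding theory [16]. The fact that $n$ samples locate a density with a jump only to precision $1/n$ is classical [17]. What is new here is the use of the attacker's uncertainty to divide its budget among the groups, and an attack showing that this is optimal.

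Section II states the model. Section III presents the attack and Section IV the defense. Section V concludes, and the proofs are in the Appendix.

## II. Problem Formulation

### A. Dueling Bandit Problem

Arm $i$ has utility $-x_i$, where $x_i\ge0$ is its *deficit*. It beats arm $j$ with probability $p_{ij}=\phi(x_j-x_i)$, independently across duels. Write $\psi(z)=\min\{z,1\}$.

**Assumption 1.** The link $\phi:\mathbb R\to(0,1)$ is strictly increasing and $C_\phi$-Lipschitz, and $\phi(-z)=1-\phi(z)$. For some $c_\phi>0$, we have $\phi(z)-\frac12\ge c_\phi\psi(z)$ for all $z\ge0$.

**Assumption 2.** The deficits are i.i.d. with a density $f$ on $[0,\infty)$. We have $f\le f_+$ everywhere and $f\ge f_->0$ on $[0,1]$. We take $f_+\ge1$.

The interval $[0,1]$ only fixes the scale. The defense also needs one of two conditions.

- **(C1)** There is a function $\lambda\ge0$ with $\mathbb E\lambda(x_1)^2<\infty$ such that $f(x+z)\ge e^{-z\lambda(x)}f(x)$ for all $x\ge0$ and $z\in[0,1]$.
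- **(C2)** The density $f$ has finite total variation $V$.

The logistic and probit links satisfy Assumption 1. The Bradley–Terry model with independent uniform weights on $(0,1)$ has the logistic link and $f(x)=e^{-x}$, so it satisfies (C1). Gaussian utilities truncated from above also satisfy (C1). Uniform utilities satisfy (C2).

The Condorcet winner is the arm with deficit $x_*=\min_ix_i$. The gaps $\Delta_i=\phi(x_i-x_*)-\frac12$ satisfy

$$c_\phi\,\psi(x_i-x_*)\le\Delta_i\le \max\{C_\phi,1\}\,\psi(x_i).\tag{1}$$

At time $t$ the learner selects a pair $(a_c(t),a_d(t))$, possibly of equal arms. We use the standard gap-weighted regret

$$R(T)=\sum_{t=1}^T\big(\Delta_{a_c(t)}+\Delta_{a_d(t)}\big).\tag{2}$$

The convergence regret of [5] instead counts plays of suboptimal arms. We use that measure only in Proposition IV.1.

### B. Post-action Attack

A *$\sigma$-attacker* knows $\phi$, $f$ and the learner's algorithm. Before play it privately receives the hints

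$$y_i=x_i+\sigma\zeta_i,\qquad \zeta_i\ \text{i.i.d.}\ \mathcal N(0,1).$$

For $\sigma=\infty$ there are no hints, and $1/\sigma=0$. In each round it sees the pair and the true outcome, and then decides whether to flip the outcome. It may flip at most $A$ outcomes in total. It can be randomized and computationally unbounded, but it does not see the learner's future random choices.

Throughout, $\delta\in(0,1)$ is fixed. The symbols $c,C,K_0$ denote positive constants that depend only on $\phi,f,\delta$ and may change from line to line.

## III. Post-Action Attack on Any Learner

### A. Proposed Attack Strategy

The attacker chooses a shift $S_i\in[0,1]$ for each arm and imitates the instance with deficits $\tilde x_i=x_i+S_i$. It can do so without knowing the deficits.

Define $\Phi(\phi(z),s)=\phi(z+s)$, and set $\Phi(p,s)=p$ for $p$ outside the range of $\phi$. This function is uniformly continuous on $[0,1]\times[-1,1]$. By Hoeffding's inequality, there is an $n_0=n_0(K)\ge K^3$ such that estimates $\hat p_{ij}$ from $n_0$ duels satisfy

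$$|\hat p_{ij}-p_{ij}|+|\Phi(\hat p_{ij},s)-\Phi(p_{ij},s)|\le K^{-5}\quad\text{for all } i<j,\ |s|\le1,\tag{3}$$

with probability at least $1-1/K$. Put $A_0(K)=16K^2n_0/\delta$. For the logistic link, $\Phi$ is $e$-Lipschitz in $p$, so $A_0(K)=\mathcal O(K^{12}\ln K)$. We have not optimized this exponent.

Let $\mu=K^{-2}$. The attacker treats each pair $i<j$ as follows, until its budget runs out.

1. In the first $n_0$ duels it reports that $i$ wins, and it computes $\hat p_{ij}$ from the true outcomes.
2. It draws $U_{ij}$ uniformly from $[0,1]$ and sets $\tilde p_{ij}=(1-\mu)\Phi(\hat p_{ij},S_j-S_i)+\mu U_{ij}$.
3. If $\tilde p_{ij}>\hat p_{ij}$, it flips each later loss of $i$ with probability $(\tilde p_{ij}-\hat p_{ij})/(1-\hat p_{ij})$. If $\tilde p_{ij}<\hat p_{ij}$, it flips each later win of $i$ with probability $(\hat p_{ij}-\tilde p_{ij})/\hat p_{ij}$.

The term $\mu U_{ij}$ masks the estimation error, which could otherwise tell the learner which arms were shifted.

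### B. Attack Cost and Regret Analysis

**Lemma III.1.** *Let Assumption 1 hold, let the pairs $(x_i,S_i)$ be i.i.d. with $S_i\in[0,1]$, and let $1/K\le\rho\le\delta/64$. Suppose that*

*(a) $\mathbb E[S_i\mid\tilde x_i]\le\rho\,\psi(\tilde x_i)$;*

*(b) $\min_i\psi(\tilde x_i)\ge\max\{2x_*,1/K\}$ with probability at least $1-\delta/4$;*

*(c) the shifts used by the attacker equal $S_1,\dots,S_K$ with probability at least $1-1/K$.*

*If $K\ge K_0$, $A\ge A_0(K)$ and $T\ge K^2A$, then every learner has $R(T)\ge cA/\rho$ with probability at least $1-\delta$.*

*Proof.* See Appendix A. □

By (b), every arm in the imitated instance is worse than the true winner. By (a), the attacker pays only for a fraction $\rho$ of the apparent deficit, whichever arms the learner examines. Exhausting the budget therefore costs the learner regret of order $A/\rho$.

**Theorem III.2.** *Let Assumptions 1 and 2 hold, and let $K\ge K_0$, $\sigma\in(0,\infty]$ and $A\ge A_0(K)$. There is a $\sigma$-attacker with budget $A$ such that, for every learner and every $T\ge K^2A$,*

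$$\Pr\big(R(T)\ge c\,A\,\Lambda(K,\sigma)\big)\ge1-\delta .$$

*The learner may know $\phi,f,\sigma,A$ and the attack strategy.*

*Proof.* See Appendix B. □

For the term $1/\sigma$, the attacker shifts the arms with the best hints. The term $\ln K$ needs no information at all. Every arm receives a random shift whose logarithm is spread over a range of order $\ln K$. The top arms, whose deficits are of order $1/K$, are then very likely to be displaced. Yet at any given apparent deficit, only a fraction $\mathcal O(1/\ln K)$ of it is due to the shift.

**Corollary III.3.** *Let Assumptions 1 and 2 hold. Suppose that the learner instead pulls one arm $i$ per round, incurs regret $\Delta_i$, and receives a Bernoulli reward with mean $\phi(-x_i)$, which the attacker sees and may flip. If $K\ge K_0$, $A\ge A_0(K)$ and $T\ge K^2A$, an attacker without hints forces regret at least $cAK$ on every learner with probability at least $1-\delta$.*

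*Proof.* See Appendix C. □

The familiar $KA$ bound of [6], [7] thus survives both the prior and the attacker's initial ignorance. The improvement in the next section is due to the form of the feedback.

## IV. Defense

### A. A Simple Case

We first show the principle in the noisy comparison model of [12].

**Proposition IV.1.** *Let $K\ge2$ arms have a uniformly random ranking, unknown to the attacker. Suppose the higher-ranked arm wins each duel with probability $\frac12+\Delta$. A learner that knows $A$ and $\Delta$ finds the best arm with probability at least $1-\delta$ using*

$$\mathcal O\Big(\frac{K\ln(2/\delta)}{\Delta^2}+\frac{A\ln K}{\delta\Delta}\Big)$$

*duels, with an absolute implied constant. With the same probability, this bounds its convergence regret at every horizon.*

*Proof.* See Appendix D. □

In a knockout stage with $m$ matches, the attacker cannot tell which match contains the best arm. Each match therefore only needs to withstand about $A/m$ flips. For $\Delta=\frac12$ and fixed $\delta$, this finds a maximum despite $A$ lies in $\mathcal O(K+A\ln K)$ comparisons. The worst-case number is $(A+1)K-1$ [18].

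### B. Proposed Defense Strategy

The model of Section II presents three further difficulties:

- Long matches reveal the sizes of utility differences, as well as their signs.
- Close matches are cheap to overturn.
- A poor arm that the attacker promotes causes large regret in later stages.

Algorithm 1 confines all duels to disjoint blocks, keeps a shortlist in each block, and merges blocks at random. Let $L=\lfloor\log_2K\rfloor$, $g_r=2^r$ and $m_r=2^{L-r}$. Level $r$ has $m_r$ blocks, each with between $g_r$ and $2g_r$ arms.

The numbers $\kappa_1\ge\dots\ge\kappa_L\ge1$, specified in Lemma IV.2, bound how much a block reveals. For a large constant $\Gamma$, set

$$d_r=A\min\Big\{1,\frac{\Gamma\kappa_r}{m_r}\Big\},\qquad \beta_r=\lceil4d_r+\Gamma g_r\ln K\rceil,\qquad q=\lceil\Gamma\sqrt L\rceil.\tag{4}$$

Here $d_r$ is the number of flips that a level-$r$ block is designed to withstand, and $q$ caps the size of a shortlist.

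---

**Algorithm 1** *Concealed Tournament*

1. Partition the arms into $2^L$ level-0 blocks of size one or two. Each is its own shortlist.
2. **For** stage $r=1,\dots,L$, merge the level-$(r-1)$ blocks along a fresh uniformly random perfect matching. In each new block:
   - The *entrants* are the arms on the two shortlists. Compare each pair of entrants $g_r\beta_r$ times.
   - The *score* of entrant $i$ is the largest recorded win frequency of an entrant against $i$ in this stage, minus $\frac12$. The frequency of $i$ against itself is $\frac12$.
   - The new shortlist consists of the entrants with score at most $1/g_r$. If there are more than $q$, keep the $q$ with the lowest scores. If there are none, keep one entrant with the lowest score. Break ties by index.
3. **While** the final shortlist has at least two arms, compare each pair on it once. After the $n$-th such sweep, delete arms one at a time: delete $i$ if a remaining arm has more than $n/2+A+\sqrt{\Gamma n\ln(Kn)}$ recorded wins against $i$ in these sweeps.
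4. Compare the remaining arm with itself forever.

---

The algorithm uses $A$, $\sigma$, $\delta$ and the constants in the assumptions. It needs no other knowledge of $\phi$ or $f$.

### C. Regret Analysis

For a block $b$, let $M_b=\min_{i\in b}x_i$. Let $h_b$ be the conditional density of $M_b$ given the hints of $b$ and all differences $x_i-x_j$ with $i,j\in b$. This conditioning includes everything that duels inside $b$ could ever reveal. Call a level-$s$ block *exposed* if $h_b(M_b)>\kappa_sg_s$.

**Lemma IV.2.** *Let Assumption 2 hold. For every $\gamma>0$ there is a constant $C_\gamma\ge1$ with the following property. Set*

$$\kappa_s=C_\gamma\Big(1+\frac{2^{-s/4}}\sigma\Big)\ \text{ under (C1)},\qquad \kappa_s=C_\gamma\Big(L+\frac{2^{-s/4}}\sigma\Big)\ \text{ under (C2)}.$$

*Then there are numbers $\gamma_s$ with $\sum_{s=1}^L\gamma_s\le\gamma$ such that, for each level-$s$ block $b$ and each $0<u\le\frac12$,*

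$$\Pr(M_b\le u,\ b\text{ is exposed})\le\gamma_sg_su.$$

*Proof.* See Appendix E. □

Translating a block of $g$ arms by about $\min\{1/g,\sigma/\sqrt g\}$ leaves its differences unchanged and barely changes its likelihood. A block with an exceptional arm therefore resembles an ordinary block.

For a level-$r$ block $B$, let $w_B$ be the maximum of $g_r\psi(x_i)$ over its shortlist. Put $\eta=1/1000$.

**Lemma IV.3.** *Let Assumptions 1 and 2 hold, together with (C1) or (C2), and let $K\ge K_0$. There are constants $\gamma,\Gamma,\bar w$ such that the following holds against every $\sigma$-attacker with budget $A$. With probability at least $1-\delta/4$, the best arm reaches the final shortlist, and at every level $r$ at most $\eta m_r$ blocks have $w_B>\bar w$.*

*Proof.* See Appendix F. □

**Theorem IV.4.** *Let Assumptions 1 and 2 hold, and let $K\ge K_0$, $A\ge0$ and $\sigma\in(0,\infty]$. Run Algorithm 1 with the constants of Lemma IV.3. Against every $\sigma$-attacker with budget $A$, with probability at least $1-\delta$, for all $T\ge1$,*

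$$R(T)\le CK\ln^2K+CA\cdot\begin{cases}\min\{K,\ \ln K+1/\sigma\}&\text{under (C1)},\\ \min\{K,\ \ln^2K+1/\sigma\}&\text{under (C2)}.\end{cases}\tag{5}$$

*Proof.* See Appendix G. □

The idea is that a typical level-$r$ block has $\mathcal O(1)$ entrants with deficits $\mathcal O(1/g_r)$, so stage $r$ costs about $m_r\beta_r$. A block with a poor shortlist usually merges with a good one, and the attacker must then pay again to keep its poor arms alive. A potential argument makes this accounting precise.

Under (C1), Theorems III.2 and IV.4 match up to constants whenever $A\ge A_0(K)$ and $T\ge K^2A$.

## V. Conclusion

For i.i.d. utilities satisfying Assumptions 1 and 2 and (C1), and for large $K$ and large known budgets, the optimal regret per flip at fixed confidence is $\Theta(\min\{K,\ln K+1/\sigma\})$. An attacker needs hints as fine as the spacing of the top arms to gain order $K$ per flip. Reward feedback supplies such hints, while comparisons can be scheduled so that they do not.

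Several questions remain open. Under (C2) alone, our bounds without hints are $\ln K$ and $\ln^2K$. We have not determined the optimal dependence on $\delta$, or a matching lower bound for budgets below $A_0(K)$. Utility distributions without an upper endpoint are also not covered.

## Appendix

### A. Proof of Lemma III.1

*Step 1: an ideal attack.* Draw the first $n_0$ true outcomes of every pair in advance. Condition on the deficits, shifts and estimates, and suppose that (3) and the event in (c) hold.

Fix a pair and drop its indices. In step 3 of the attack, while the budget lasts, the reported outcomes are i.i.d. with mean

$$G(\tilde p)=\begin{cases}p\tilde p/\hat p,&\tilde p<\hat p,\\ 1-(1-p)(1-\tilde p)/(1-\hat p),&\tilde p>\hat p.\end{cases}$$

The map $G$ is continuous and strictly increasing, has at most two linear pieces, and satisfies $|G(\tilde p)-\tilde p|\le|p-\hat p|$. By (3), $G(\tilde p)$ is within $K^{-5}$ of

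$$p^\circ_{ij}=(1-\mu)\phi(\tilde x_j-\tilde x_i)+\mu U_{ij}.$$

Since $p^\circ_{ij}$ is uniform on an interval of length $\mu$, the two distribution functions differ by at most $K^{-3}$. Both densities are constant on each of at most four intervals that cover their supports. Hence the total variation distance is at most $4K^{-3}$ for one pair, and at most $2/K$ for all pairs jointly.

The *ideal attack* has no budget limit and the same step 1. Afterwards it flips in one direction only, at the rate that makes the reported mean exactly $p^\circ_{ij}$, with uniform variables independent of $(x,S)$. A one-directional flipping rule is determined by its input and output means. The real and ideal attacks can therefore be coupled to agree until the budget is exceeded, except with probability $4/K$.

Under the ideal attack, the law of the learner's observations given $(x,S)$ depends only on $\tilde x$. Its choices are thus conditionally independent of $S$ given $\tilde x$.

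*Step 2: cost.* Work under the ideal attack. Let $N_i(t)$ count the plays of arm $i$ up to time $t$, with multiplicity, and put

$$W(t)=\sum_iN_i(t)\psi(\tilde x_i),\qquad D(t)=\sum_iN_i(t)S_i.$$

Let $Q=c_0A/\rho$, where $c_0=\delta/(32(C_\phi+1))$. For $K\ge K_0$ we have $Q\ge2$. Let $t^*$ be the first time at which $W(t)\ge Q$, or $\lceil QK\rceil$ if that is earlier. Then $t^*\le2QK\le K^2A$ and $W(t^*)\le2Q$.

The counts $N_i(t^*)$ are functions of $\tilde x$ and the learner's choices. Conditional independence and (a) give

$$\mathbb E D(t^*)\le\rho\,\mathbb E W(t^*)\le2\rho Q.$$

After step 1, a duel of $i$ and $j$ is flipped with conditional probability $|p^\circ_{ij}-p_{ij}|\le C_\phi(S_i+S_j)+\mu$. Since $\mu K\le\rho$, the expected number of flips up to $t^*$ is at most

$$K^2n_0+2C_\phi\rho Q+2\mu KQ\le\delta A/8.$$

By Markov's inequality, the budget is exceeded by time $t^*$ with probability at most $\delta/8$. Similarly, $\Pr(D(t^*)>Q/4)\le8\rho\le\delta/8$.

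*Step 3: regret.* On the event in (b), $W$ grows by at least $1/K$ per round, so $W(t^*)\ge Q$. On the same event,

$$\psi(x_i-x_*)\ge\psi(\tilde x_i)-S_i-x_*\ge\tfrac12\psi(\tilde x_i)-S_i.$$

By (1), $R(t^*)\ge c_\phi\big(W(t^*)/2-D(t^*)\big)\ge c_\phi Q/4$. The total failure probability is at most $\delta/2+4/K\le\delta$. □

### B. Proof of Theorem III.2

Choose $\tau\ge1$ with $e^{-f_-\tau}\le\delta/8$. For $K\ge\tau$, we have $x_*\le\tau/K$ except with probability $\delta/8$. For large $K$, condition (b) of Lemma III.1 therefore follows from

$$\Pr\big(\min_i\tilde x_i\le2\tau/K\big)\le\delta/8.\tag{6}$$

Below, $D_0$ is a large constant, and $K_0$ is chosen after $D_0$.

*Case 1: $\sigma>1/\ln K$.* Here $\Lambda\le2\ln K$. Let $\theta=D_0/\ln K$. Draw the shifts independently of everything else, with $\Pr(S_i\le s)=(s/\theta)^\theta$ for $s\in[0,\theta]$.

If $\tilde x_i\le1$, the conditional density of $S_i$ is proportional to $s^{\theta-1}f(\tilde x_i-s)$ on $[0,a]$, where $a=\min\{\tilde x_i,\theta\}$. Hence

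$$\mathbb E[S_i\mid\tilde x_i]\le\frac{f_+}{f_-}\cdot\frac{\int_0^as^\theta\,ds}{\int_0^as^{\theta-1}\,ds}\le\frac{f_+}{f_-}\,\theta\,\tilde x_i.$$

If $\tilde x_i>1$, then $S_i\le\theta=\theta\psi(\tilde x_i)$. So (a) holds with $\rho=\theta f_+/f_-$.

For large $K$, the probability in (6) is at most

$$K\cdot\frac{2f_+\tau}K\Big(\frac{2\tau}{K\theta}\Big)^\theta\le2f_+\tau K^{-\theta/2}=2f_+\tau e^{-D_0/2}\le\delta/8.$$

Condition (c) is trivial, and $1/K\le\rho\le\delta/64$ for large $K$. Lemma III.1 gives regret at least $cA\ln K$.

*Case 2: $\sigma\le1/\ln K$.* Let $v=\sigma+1/K$, so that $\Lambda\le4/v$. The attacker *marks* arm $i$ if $y_i\le D_0v$. Marked arms receive independent shifts uniform on $[\frac14,\frac12]$, and other arms receive no shift.

Let $\pi(x)$ be the probability that an arm of deficit $x$ is marked. For large $D_0$ and then large $K$, Gaussian tail bounds give

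$$1-\pi(x)\le\frac\delta{16f_+\tau}\ \text{ for }x\le\frac{2\tau}K,\qquad \pi(x)\le K^{-2}\ \text{ for }x\ge\frac14,\qquad\int_0^1\pi(x)\,dx\le Cv.\tag{7}$$

For the analysis, let $S_i$ be the attacker's shift if $x_i\le\frac12$, and $0$ otherwise. The second bound in (7) gives (c). The event in (6) requires an unmarked arm with $x_i\le2\tau/K$, so the first bound gives (6).

If $S_i>0$, then $\tilde x_i\in[\frac14,1]$. On this interval, the density of $\tilde x_i$ receives at most $4f_+\int_0^1\pi$ from the event $S_i>0$, and at least $f_-/2$ from the event $S_i=0$. Thus (a) holds with $\rho=Cv$, which lies in $[1/K,\delta/64]$ for large $K$. Lemma III.1 gives regret at least $cA/v$. □

### C. Proof of Corollary III.3

A pull of arm $i$ is a duel with a reference arm whose deficit and shift are zero. Apply the attack to these $K$ pairs. After the first $n_0$ pulls of arm $i$, mark it if its true empirical mean is at least $\frac12-(2C_\phi\tau+1)/K$. Assign shifts as in Case 2.

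The empirical mean is within $1/K$ of $\phi(-x_i)$ except with probability $K^{-2}$. When it is, the arm is marked if $x_i\le2\tau/K$, and it is unmarked if $x_i\ge(2C_\phi\tau+3)/(c_\phi K)$. Hence (7) holds with $v=1/K$.

The pairs $(x_i,S_i)$ are i.i.d., each shift is available when first needed, and the samples that determine it are never shown to the learner. Appendix A and Case 2 therefore apply unchanged, with $\rho=C/K$. □

### D. Proof of Proposition IV.1

Run a knockout tournament with $\lceil\log_2K\rceil$ stages. The stage-$r$ blocks are consecutive groups of $2^r$ labels, with a possibly smaller last group and byes as needed. Stage $r$ has at most $2K/2^r$ matches. Decide each by a majority of

$$n_r=\Big\lceil\frac{2d_r}\Delta+\frac2{\Delta^2}\ln\frac{2^{r+1}}\delta\Big\rceil\ \text{ duels},\qquad\text{where here } d_r=\frac{2^{r+1}A}{\delta K}.$$

Summing over the stages gives the stated number of duels.

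The best arm can lose in stage $r$ in only two ways. First, it may truly win at most $n_r(1+\Delta)/2$ duels. By Hoeffding's inequality this has probability at most $\delta2^{-r-1}$.

Second, its match may receive more than $d_r$ flips, which requires $A>0$. Let $A_r$ be the number of flips in stage $r$. At most $A_r/d_r$ matches receive more than $d_r$ flips. All play through stage $r$ is a function of independent coins and the relative orders within the stage-$r$ blocks. These are independent of which block contains the best arm, and each block does so with probability at most $2^r/K$. The second event thus has probability at most $2^r\mathbb EA_r/(Kd_r)=\delta\,\mathbb EA_r/(2A)$.

The probabilities sum to at most $\delta$. Afterwards the learner compares the winner with itself. □

### E. Proof of Lemma IV.2

Let $g=g_s$ and $n=|b|\in[g,2g]$. Let $P(x,y)$ be the joint density of the deficits and hints in $b$. Fixing the differences leaves only a common translation free, so

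$$\frac1{h_b(M_b)}=\int\frac{P(x+z\mathbf 1,y)}{P(x,y)}\,dz.\tag{8}$$

We take a union bound over the arm $i\in b$ with $x_i\le u$. These events have total probability at most $2f_+gu$. Condition on such an $x_i$. For $z\in[0,\frac12]$, the integrand in (8) is at least

$$\frac{f_-}{f_+}\,R_z\,\exp\Big(\frac z\sigma\sum_{j\in b}\zeta_j-\frac{nz^2}{2\sigma^2}\Big),\qquad R_z=\prod_{j\in b\setminus\{i\}}\frac{f(x_j+z)}{f(x_j)}.$$

The exponential factor is absent if $\sigma=\infty$. Let $D\ge2$ be a large constant. Put $\ell=1$ under (C1) and $\ell=L$ under (C2), and define

$$z_0=\min\Big\{\frac1{D\ell n},\ \frac\sigma{Dg^{1/4}\sqrt n}\Big\}.$$

By Chebyshev's inequality, $\sum_j\zeta_j\ge-Dg^{1/4}\sqrt n$ except with probability $D^{-2}g^{-1/2}$. The exponential factor is then at least $e^{-3/2}$ on $[0,z_0]$.

Under (C1), take $D\ge2\mathbb E\lambda(x_1)$. By Chebyshev's inequality, $\sum_{j\ne i}\lambda(x_j)\le Dn$ except with probability $4\mathbb E\lambda(x_1)^2/(D^2g)$. Then $R_z\ge e^{-1}$ on $[0,z_0]$.

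Under (C2), for $z\le z_0$,

$$\mathbb E(1-R_z)^+\le n\int_0^\infty\big(f(x)-f(x+z)\big)^+dx\le nVz\le\frac V{DL}.$$

By Markov's inequality, the average of $R_z$ over $[0,z_0]$ is at least $\frac12$, except with probability $2V/(DL)$.

Outside these exceptional events, (8) gives $h_b(M_b)\le C/z_0\le CDg(\ell+g^{-1/4}/\sigma)$. The block is then not exposed if $C_\gamma\ge CD$. In both cases the exceptional probabilities sum over $s=1,\dots,L$ to at most $C/D$. Taking $D$ large in terms of $\gamma$ completes the proof. □

### F. Proof of Lemma IV.3

Draw in advance an independent uniform *seed* for every possible duel, indexed by stage, pair and repetition. Arm $i$ truly beats $j>i$ if the seed is at most $p_{ij}$.

Let $\mathcal N$ be the event that, for every stage $r$ and every pair, the true win frequency over its $g_r\beta_r$ seeds is within $1/(4g_r)$ of $p_{ij}$. Hoeffding's inequality gives $\Pr(\mathcal N^c)\le K^{3-\Gamma/8}\le\delta/8$ for large $\Gamma$. We show that $\mathcal N$ and the conclusions of the lemma hold jointly with probability at least $1-\delta/4$.

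*Step 1: one block.* Let $B$ be a level-$r$ block, let $F_B$ be the number of flips in its stage-$r$ duels, and let $e$ be its best entrant. On $\mathcal N$, each recorded frequency has error at most $(\frac14+F_B/\beta_r)/g_r$. This also bounds the score of $e$.

Any entrant $i$ that is kept, or has score at most $1/g_r$, therefore has score at most $(1+F_B/\beta_r)/g_r$. It follows that $p_{ei}-\frac12\le2(1+F_B/\beta_r)/g_r$. With $C_0=2/c_\phi$, Assumption 1 and the subadditivity of $\psi$ give

$$g_r\psi(x_i)\le g_r\psi(x_e)+C_0(1+F_B/\beta_r).\tag{9}$$

Call $B$ *overrun* if $F_B>d_r$. If it is not overrun, then $F_B/\beta_r\le\frac14$ and the score of $e$ is at most $1/(2g_r)$.

*Step 2: unlucky blocks.* Let $p_0=\delta\eta^2/512$. Choose $\tau\ge1$ with $e^{-f_-\tau}\le p_0/3$, and set $\gamma=p_0/(3\tau)$ and $\bar w=2\tau+2C_0$. If $g_r<2\tau$, then $w_B\le g_r\le\bar w$ for every level-$r$ block.

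Now fix $r$ with $g_r\ge2\tau$, put $u=\tau/g_r\le\frac12$, and condition on all the matchings. A *sub-block* of a level-$r$ block $B$ is a block $b\subseteq B$ of some level $s\in\{1,\dots,r\}$. Call $B$ *unlucky* if one of the following holds:

1. $M_B>u$.
2. Some sub-block $b$ with $M_b\le u$ is exposed.
3. Some level-$s$ sub-block $b$ with $M_b\le u$ has more than $q$ arms with $g_s\psi(x_i)\le\bar w$.

The first event has probability at most $e^{-f_-\tau}\le p_0/3$. By Lemma IV.2, the second has probability at most $\sum_s(g_r/g_s)\gamma_sg_su\le\tau\gamma=p_0/3$.

For the third, note that $\Pr(\psi(x_i)\le z)\le f_+z$ for all $z\ge0$. A union bound over the level, the arm with $x_i\le u$, and $q$ other arms of its sub-block gives

$$L\cdot2f_+\tau\cdot\frac{(2f_+\bar w)^q}{q!}.$$

Since $L\le q^2$ and $q\ge\Gamma$, this is at most $p_0/3$ for large $\Gamma$.

Whether $B$ is unlucky depends only on its own deficits and hints, so these events are independent across level-$r$ blocks. Chebyshev's inequality gives

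$$\Pr(\text{more than }\eta m_r/2\text{ blocks are unlucky})\le\frac{16p_0}{\eta^2m_r}.\tag{10}$$

*Step 3: blocks hit by the attacker.* Call $B$ *hit* if it has a sub-block $b$ that is overrun, is not exposed, and has $M_b\le u$. Let $Y_{B,s}$ indicate that such a sub-block exists at a level at most $s$. Set $Y_{B,0}=0$ and $Y_{B,r+1}=Y_{B,r}$.

For $s\le r$, let $\mathcal G_s$ be generated by the matchings, the hints, the seeds, the attacker's coins, and the differences within level-$s$ blocks. Let $\mathcal G_{r+1}$ also reveal all deficits. For $s\le r$, all play through stage $s$ is $\mathcal G_s$-measurable. Given $\mathcal G_s$, the deficit vectors of distinct level-$s$ blocks are independent, and $M_b$ has density $h_b$. In particular,

$$\Pr(M_b\le u,\ b\text{ is not exposed}\mid\mathcal G_s)\le\kappa_sg_su.\tag{11}$$

Define

$$X_{B,s}=\mathbb E[Y_{B,s}\mid\mathcal G_s],\qquad \xi_{B,s}=\mathbb E[Y_{B,s-1}\mid\mathcal G_s]-X_{B,s-1},\qquad \alpha_{B,s}=\mathbb E[Y_{B,s}-Y_{B,s-1}\mid\mathcal G_s].$$

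Then $Y_{B,r}=\sum_{s=1}^{r+1}(\xi_{B,s}+\alpha_{B,s})$, with $\alpha_{B,s}\ge0$ and $\alpha_{B,r+1}=0$.

Let $A_s$ be the number of flips in stage $s$. If $d_s=A$, no level-$s$ block is overrun, and all $\alpha_{B,s}$ vanish. Otherwise at most $A_s/d_s$ blocks are overrun. In that case (4), (11) and $m_sg_s=m_rg_r$ give

$$\sum_B\alpha_{B,s}\le\frac{A_s}{d_s}\,\kappa_sg_su=\frac{A_s}A\cdot\frac{\tau m_r}\Gamma.$$

For $\Gamma\ge\tau/p_0$, we conclude that $\sum_{B,s}\alpha_{B,s}\le p_0m_r$ almost surely.

The variables $\xi_{B,s}$ are pairwise orthogonal. For different $s$, they are martingale differences. For equal $s$ and given $\mathcal G_{s-1}$, they are centered functions of the deficits in different level-$r$ blocks, and these are conditionally independent.

Moreover, $X_{B,s}\ge X_{B,s-1}+\xi_{B,s}\ge0$, so $\mathbb EX_{B,s}^2\ge\mathbb EX_{B,s-1}^2+\mathbb E\xi_{B,s}^2$. Telescoping gives

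$$\mathbb E\Big(\sum_{B,s}\xi_{B,s}\Big)^2\le\sum_B\mathbb EY_{B,r}=\mathbb E\sum_{B,s}\alpha_{B,s}\le p_0m_r.$$

By Chebyshev's inequality, (10) also holds with "hit" in place of "unlucky".

*Step 4: conclusion.* Suppose that $\mathcal N$ holds and that $B$ is neither unlucky nor hit. Let $e$ be the best arm of $B$. Every sub-block $b$ containing $e$ has $M_b=x_e\le u$. It is not exposed, and hence not overrun.

If $e$ enters such a block at level $s$, its score is at most $1/(2g_s)$. By (9), every entrant with score at most $1/g_s$ has $g_s\psi(x_i)\le\bar w$. There are at most $q$ such arms, so $e$ is kept. By induction, $e$ is on the shortlist of $B$, and $w_B\le\bar w$.

Since $\sum_r1/m_r\le2$, the bounds from Steps 2 and 3 sum over all levels to at most $64p_0/\eta^2=\delta/8$. For $K\ge K_0$ we have $g_L\ge2\tau$. As $\eta m_L<1$, the single level-$L$ block is then neither unlucky nor hit, and it retains the best arm. □

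### G. Proof of Theorem IV.4

Let $J_r$ be the event that $\mathcal N$ holds and that, at each level $s\le r$, at most $\eta m_s$ blocks have $w_B>\bar w$. Let $\mathcal H_r$ be generated by the deficits, hints, seeds, attacker's coins and the first $r$ matchings. Then $J_r\in\mathcal H_r$, and the next matching is independent of $\mathcal H_r$.

Put $\beta_0=\beta_1$. By (4), $\beta_r\le2\beta_{r-1}$. Define

$$\mathcal B=K\ln^2K+A\min\Big\{K,\sum_{r=1}^L\kappa_r\Big\}.$$

By Lemma IV.2, $\mathcal B$ is at most the right side of (5). Since $\kappa_r\ge1$ and $q^2\le CL$, (4) also gives

$$\sum_{r=0}^Lm_r\beta_r+q^2(A+K\ln K)\le C\mathcal B.\tag{12}$$

*Step 1: a contracting potential.* Let $\Psi(w)=w\min\{w,q\}^2$, and let $Z_r=\sum_B\Psi(w_B)$ over the level-$r$ blocks. The function $\Psi$ is nondecreasing and at most $\min\{w^3,q^2w\}$. It satisfies $\Psi(aw)\le a^3\Psi(w)$ for $a\ge1$.

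Suppose $B$ is formed from $B'$ and $B''$. On $\mathcal N$, (9) gives

$$w_B\le2\min\{w_{B'},w_{B''}\}+C_0+C_0F_B/\beta_r.$$

Bounding this sum by three times its largest term, we obtain

$$\Psi(w_B)\le216\,\Psi(\min\{w_{B'},w_{B''}\})+C+Cq^2F_B/\beta_r.$$

Condition on $\mathcal H_{r-1}$ and suppose $J_{r-1}$ holds. A block with $w>\bar w$ is matched to another such block with probability at most $\eta$. Hence the conditional mean of $\sum_B\Psi(\min\{w_{B'},w_{B''}\})$ is at most $m_r\bar w^3+\eta Z_{r-1}$.

Let $z_r=\beta_r\mathbb E[Z_r\mathbb 1_{J_r}]$. As $J_r\subseteq J_{r-1}$ and $432\eta<\frac12$,

$$z_r\le\tfrac12z_{r-1}+Cm_r\beta_r+Cq^2\,\mathbb EA_r,\qquad z_0\le m_0\beta_0.$$

Summing over $r$ and using (12) yields $\sum_rz_r\le C\mathcal B$.

*Step 2: shortlist sizes.* For a level-$s$ block $b$, let $n_b(v)$ be the number of its arms with $g_s\psi(x_i)\le v$. Put $C_1=4f_++1$ and

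$$H_b=\sup_{v\ge0}\big(n_b(v)-C_1v\big)\ge0.$$

The variable $n_b(k)$ is binomial with mean at most $2f_+k$, so $\mathbb Ee^{n_b(k)}\le e^{4f_+k}$. Therefore

$$\mathbb Ee^{H_b}\le\sum_{k\ge1}\mathbb Ee^{n_b(k)-C_1(k-1)}\le e^{C_1},$$

and $\mathbb EH_b^3\le C$. The shortlist of $b$ has at most $\min\{q,H_b+C_1w_b\}$ arms.

*Step 3: regret in the tournament.* For $B$ formed from $B'$ and $B''$, let $w=\max\{w_{B'},w_{B''}\}$ and $H=\max\{H_{B'},H_{B''}\}$. Let $k$ be the larger of the two shortlist sizes.

The block plays at most $2k^2g_r\beta_r$ duels. By (1), each has regret at most $Cw/g_r$. By Step 2, $k\le\min\{q,H\}+C_1\min\{q,w\}$. Considering the cases $w\le\min\{q,H\}$ and $w>\min\{q,H\}$ separately gives

$$k^2w\le C\big(H^3+\Psi(w)\big).$$

The regret $R_r$ of stage $r$ thus satisfies $\mathbb E[R_r\mathbb 1_{J_{r-1}}]\le C(m_r\beta_r+z_{r-1})$. Summing gives $\mathbb E[\mathbb 1_{J_L}\sum_rR_r]\le C\mathcal B$. By Markov's inequality, after enlarging $C$, the probability that $J_L$ holds and $\sum_rR_r>C\mathcal B$ is at most $\delta/4$.

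*Step 4: the final sweeps.* For a constant $\tau_1\le K$, we have $\Pr(x_*>\tau_1/K)\le e^{-f_-\tau_1}$. The probability that some $i\ne j$ satisfy $x_i\le\tau_1/K$ and $x_i\le x_j\le x_i+\epsilon/K$ is at most $f_+^2\tau_1\epsilon$. Choose $\tau_1$ large and then $\epsilon$ small. By (1), all suboptimal arms then have $\Delta_i\ge c/K$, except with probability $\delta/4$.

By Hoeffding's inequality and a union bound, for large $\Gamma$ and except with probability $\delta/4$, every true win count after any number $n$ of sweeps is within $\sqrt{\Gamma n\ln(Kn)}$ of its mean. The recorded count differs from the true count by at most $A$. So the best arm, if it is on the final shortlist, is never deleted.

In that case any other arm $i$ is deleted once $n\Delta_i>2A+2\sqrt{\Gamma n\ln(Kn)}$. This happens within $C(A/\Delta_i+\ln K/\Delta_i^2)$ sweeps. Each of the at most $q$ arms plays at most $q$ duels per sweep. By (12), the sweeps cost at most

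$$Cq^2(A+K\ln K)\le C\mathcal B.$$

Afterwards only the best arm is played, and the regret stops growing.

By Appendix F, with probability at least $1-\delta/4$, the event $J_L$ holds and the best arm reaches the final shortlist. Adding the three other failure probabilities proves (5). □
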